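# How Small Can a Causal P-Value Be? The Exact Rate for Each Edge Orientation, With or Without Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC and FCI algorithms orient edges by accepting conditional independences, so a Type II error can reverse their conclusions. Existing p-values for orientations assume that such errors never occur. We drop this assumption and determine how small a valid p-value can be in sparse linear Gaussian models. Validity at every parameter value leaves no power in general, so we require validity on average over every law of the edge parameters with bounded density. The optimal p-value then has order $n^{-\kappa/2}$, where $\kappa$ is the least number of extra edges with which a graph lacking the orientation can reproduce the true model. We construct p-values that are valid in finite samples and attain this rate, and we prove a matching lower bound. For orientations that are settled within a bounded distance, the constants do not depend on the number $N$ of variables, $n\ge C\log N$ samples suffice, and the computation takes polynomial time. We also give $\kappa$ in closed form for polytrees.

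## 1 Introduction

Scientists run constraint-based algorithms such as PC and FCI (Spirtes et al., 2000) mainly to learn the directions of causal relationships. The arrows in the output all look alike, although some rest on far more evidence than others. Strobl, Spirtes and Visweswaran (2016) therefore proposed attaching a "causal p-value" to each edge, extending earlier work on adjacencies (Tsamardinos and Brown, 2008; Li and Wang, 2009). Their PC-p algorithm combines the p-values of conditional independence (CI) tests through maxima and sums, and they suggested that the same approach should work for FCI.

The guarantee for PC-p assumes a zero Type II error rate. For orientations, this assumption removes the main source of error. PC infers $a\to c\leftarrow b$ because it finds no dependence between $a$ and $b$. The same data can arise when $c$ causes both variables and an edge between them nearly cancels the resulting correlation. A causal p-value must account for such coincidences. Two questions follow: how much evidence can observational data give for a particular arrow, and how can we extract it?

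Several lines of work bear on these questions. Robins et al. (2003) showed that faithfulness alone does not permit uniformly consistent causal inference. Kelly and Mayo-Wilson (2010) showed that adding weak edges can flip an orientation repeatedly. Kalisch and Bühlmann (2007) and Spirtes and Zhang (2014) recover uniform consistency by assuming that certain near-cancellations are absent. Uhler et al. (2013) and Lin et al. (2014) instead measured the volume of near-cancellations and found that it can be large. Most recently, Jahn et al. (2026) controlled a false discovery rate under a much weaker form of faithfulness. Their error measure counts false dependence claims, so it does not penalize the false v-structure above. To our knowledge, no previous work determines the best p-value for an individual arrow.

Bayesian model selection suggests an answer. With finitely many variables and one fixed prior per graph, each superfluous parameter costs a factor $n^{-1/2}$ in marginal likelihood (Schwarz, 1978; Haughton, 1988; Chickering, 2002). That argument does not extend to many variables. A change of prior can alter a Bayes factor exponentially in the size of the graph, and a large graph with random coefficients typically has undetectable edges somewhere.

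In this paper, we show that the optimal causal p-value nevertheless has order exactly $n^{-\kappa/2}$, for a graph invariant $\kappa$ that we call the reversal number. The result allows exponentially many variables and covers DAGs and ancestral graphs alike. Section 3 defines $\kappa$ and proves the lower bound. Section 4 shows that a false orientation forces $\kappa$ missed edges nearby, and bounds the probability of missing them all. Section 5 turns these facts into an algorithm. Section 6 computes $\kappa$ for polytrees and shows that propagating p-values by maxima and sums can fail even when the inputs are valid.

## 2 Preliminaries

### 2.1 Causal Graphs

We consider graphs on a set $V$ of $N\ge2$ variables, with at most one edge, directed or bidirected, between any two. A graph is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors. "Separated" always means m-separated, which is d-separated for a DAG. A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair is separated by some set. A *district* is a connected component of the bidirected edges.

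Fix $d\ge2$ and $h\ge1$, and put $q=dh$. Let $\mathcal G$ be the class of MAGs with degrees at most $d$ and districts of size at most $h$. The case $h=1$ gives DAGs, the setting of PC. The case $h\ge2$ allows latent confounders, the setting of FCI.

We write $|G|$ for the number of edges and $G[B]$ for an induced subgraph. If $S$ separates $x,y\in B$ in $G$, then $S\cap B$ separates them in $G[B]$. Hence $\mathcal G$ is closed under taking induced subgraphs.

An *edge statement* $e$ asserts that two given vertices $a,b$ are joined by an edge of one of some specified types. Examples are "$a\to b$", "there is an edge with an arrowhead at $b$" and "$a$ and $b$ are adjacent". We write $B_r(G)$ for the vertices within distance $r$ of $\{a,b\}$ in the skeleton, so $|B_r(G)|\le4d^r$.

### 2.2 Gaussian Models

A graph $G$ defines the model $X=AX+\varepsilon$, with $\varepsilon\sim\mathcal N(0,\Omega)$ and $\Omega\succ0$. The *edge parameters* are $A_{yx}$ for $x\to y$ and $\Omega_{xy}$ for $x\leftrightarrow y$. The remaining parameters are the variances $\Omega_{xx}$, and all other entries vanish. Thus $\Sigma=T\Omega T^\top$ with $T=(I-A)^{-1}$. Let $M(G)$ be the set of these covariance matrices.

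We observe $n$ independent copies of $X$. Let $\widehat\Sigma$ be their second moment matrix, and let $\rho(x,y|S)$ and $\widehat\rho(x,y|S)$ be the population and sample partial correlations. We use three published facts.

**(F1)** (Richardson and Spirtes, 2002, Sections 7–8.) The rows of $A$ are the regression coefficients of each variable on its parents, and $\Omega$ is the covariance of the residuals. A matrix $\Sigma\succ0$ lies in $M(G)$ if and only if $\rho(x,y|S)=0$ for all separations of $G$. If $S$ does not separate $x$ and $y$, then $\rho(x,y|S)\ne0$ for some member of $M(G)$.

**(F2)** For $G\in\mathcal G$, the separations with $|S|\le q$ suffice in (F1). Moreover, every non-adjacent pair has a separator of size at most $q$ within distance $h$ of the pair.

Fact (F2) follows from the ordered local Markov property, which is equivalent to the global one (Richardson, 2003). That property concerns an ancestral set $U$ and its last vertex $y$ in a topological order. It separates $y$ from the rest of $U$ by the other members of its district in $G[U]$ together with the parents of that district. This set has at most $q$ elements, all within distance $h$ of $y$. For Gaussians, each such statement can be checked one pair at a time. If $x$ precedes $y$ and is not adjacent to it, take $U$ to be the ancestors of $\{x,y\}$. Then $x$ lies outside the separator, since a MAG has no inducing path between non-adjacent vertices.

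**(F3)** (Davidson and Szarek, 2001.) Let $|U|\le s$ and $\delta=(\sqrt s+u)/\sqrt n<1$. With probability at least $1-2e^{-u^2/2}$,
$$(1-\delta)^2\,\Sigma_U\preceq\widehat\Sigma_U\preceq(1+\delta)^2\,\Sigma_U.\tag{1}$$

Inequality (1) implies
$$|\widehat\rho(x,y|S)-\rho(x,y|S)|\le6\delta\qquad\text{whenever }S\cup\{x,y\}\subseteq U.\tag{2}$$
Indeed, (1) passes to Schur complements. Scale the population residual covariance of $(x,y)$ to have unit diagonal. Each entry of its sample version is then off by at most $3\delta$, and renormalizing adds at most $3\delta$.

### 2.3 Hypothesis Testing

We test the null hypothesis that $e$ is false in the true graph. The usual defense of faithfulness is that cancellations have probability zero when the parameters have a density (Meek, 1995). We use a quantitative form of that premise.

A law on the parameters is *$K$-smooth* if any $k$ edge parameters have a joint density at most $K^k$, given all the other parameters. Independent parameters with densities at most $K$ are an example. The law is unknown, and it may produce arbitrarily weak edges and arbitrarily close cancellations.

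A statistic $p\in[0,1]$ is a *valid p-value* for $e$ if
$$\Pr(p\le t)\le t\qquad\text{for all }t\in[0,1],$$
for every $H\in\mathcal G$ in which $e$ is false and every $K$-smooth law on its parameters. The probability covers both parameters and data, as for a prior predictive p-value (Box, 1980). By Markov's inequality, the ordinary Type I error rate at level $t$ is then at most $t/\eta$ outside a set of parameters of probability $\eta$.

We measure power on well-conditioned models. A law is *$\Lambda$-regular* if all parameters are independent with densities at most $\Lambda$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ almost surely. Every $G\in\mathcal G$ has such a law once $\Lambda$ is large in terms of $d$. Validity will not require regularity.

Throughout, positive constants $c,C$ may depend on $d,h,K,\Lambda$ and on the integers $r,k$ below. They never depend on $N$, $n$, the graph or the law.

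## 3 A Lower Bound on the P-Value

### 3.1 The Reversal Number

We call $H$ an *I-map* of $G$ if $M(G)\subseteq M(H)$. By (F1), this means that every separation of $H$ holds in $G$. In particular, $H$ contains every adjacency of $G$. The *reversal number* of $e$ is
$$\kappa(G,e)=\min\{|H|-|G|:\ H\in\mathcal G\text{ is an I-map of }G\text{ in which }e\text{ is false}\},$$
with $\min\emptyset=\infty$.

A true adjacency has $\kappa=\infty$. For $h=1$, an arrow has $\kappa\ge1$ exactly when it is directed in the CPDAG. If $\kappa<\infty$, every distribution of $G$ is also a null distribution, so a p-value valid at every parameter value has no power. Restricting the null to faithful parameters does not help, because they are dense. This is why we define validity on average.

### 3.2 The Bound

**Theorem 1.** *Let $G\in\mathcal G$ have a $\Lambda$-regular law. Suppose that $e$ is false in an I-map $H\in\mathcal G$ with $|H|=|G|+k$, and that $H$ differs from $G$ only in edges within $B_r(G)$. There is $K_0=K_0(d,h,r,\Lambda)$ such that, if $K\ge K_0$, every valid p-value satisfies*
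$$\Pr{}_G\big(p\le\tau n^{-k/2}\big)\le C\tau^{1/(k+1)}\qquad\text{for all }n\text{ and }\tau>0.$$

The proof is a volume comparison in the spirit of Rissanen (1984), confined to a bounded part of the graph.

**Proof.** Let $W$ be the union of the districts of $G$ that meet $B_r(G)$. It has bounded size and is also a union of districts of $H$. Split the parameters of $G$ as $(\theta,\zeta)$, where $\theta\in\mathbb R^m$ contains the variances in $W$ and the parameters of edges with an arrowhead in $W$. The parameters of $H$ split likewise as $(\theta',\zeta)$, with $\theta'\in\mathbb R^{m+k}$.

In both graphs, $\Sigma^{-1}=(I-A)^\top\Omega^{-1}(I-A)$ is a sum over districts. It is therefore a term depending on $\theta$ or $\theta'$, plus a term depending on $\zeta$ that is the same for both graphs.

Let $\zeta_0$ have zero edge parameters and unit variances. Vertices outside $W$ have the same parents in both graphs. By (F1), the $H$-parameters of $\Sigma_G(\theta,\zeta_0)$ thus have the form $(\psi(\theta),\zeta_0)$. The decomposition of $\Sigma^{-1}$ gives
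$$\Sigma_H(\psi(\theta),\zeta)=\Sigma_G(\theta,\zeta)\qquad\text{for all }\zeta.$$
By (F1), $\psi$ is smooth and has a smooth left inverse. Only finitely many maps $\psi$ arise, up to relabeling.

Regularity bounds every parameter by $\Lambda$. It also gives $\Omega_W\succeq cI$, because $(I-A)_{WW}$ is unitriangular with bounded size and entries. So $\theta$ lies in a fixed compact set on which
$$|\theta_1-\theta_2|\le C|\psi(\theta_1)-\psi(\theta_2)|.\tag{3}$$

For $0<\gamma\le c$, let $\theta'=\psi(\theta)+\gamma\xi$, where $\xi$ is independent and uniform on the unit ball of $\mathbb R^{m+k}$. By (3), $\psi(\theta)$ falls in any given ball of radius $\gamma$ with probability at most $C\gamma^m$. Hence $\theta'$ has density at most $C\gamma^{-k}$.

For a large enough $K_0\ge\Lambda$, we can cover the support of $\theta'$ by boundedly many cubes of side $1/K_0$ on which $\Omega_W\succ0$. The uniform law on any one cube, combined with the law of $\zeta$, is a $K$-smooth law for $H$. Validity on each cube yields $\Pr_{(\theta',\zeta)}(p\le t)\le C\gamma^{-k}t$.

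Replacing $\psi(\theta)$ by $\theta'$ changes $\Sigma^{-1}$ by at most $C\gamma$ in Frobenius norm. The Kullback–Leibler divergence between the two samples is therefore at most $Cn\gamma^2$. By Pinsker's inequality,
$$\Pr{}_G(p\le t)\le C\sqrt n\,\gamma+C\gamma^{-k}t.$$
Take $t=\tau n^{-k/2}$ and $\gamma=\tau^{1/(k+1)}/\sqrt n$. If this $\gamma$ exceeds $c$, the claim is trivial. ∎

## 4 Edge-Specific Hypothesis Tests

We now develop tests that match Theorem 1. They cannot rely on learning the whole graph, and they cannot pay a union bound over its edges.

### 4.1 Locating the Missed Edges

The first lemma shows that dependences within a small set of vertices constrain the true graph on that set, whatever happens elsewhere.

**Lemma 2.** *Let $H\in\mathcal G$ have vertex set $V$, and let $F\in\mathcal G$ have vertex set $B\subseteq V$. Suppose that whenever $x,y\in B$ are separated in $H$ by a set $S$ with $|S|\le q$, they are separated in $F$ by $S\cap B$. Then $H[B]$ is an I-map of $F$.*

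**Proof.** Take $\Gamma\in M(F)$ and extend it to $\Gamma\oplus I$ on $V$. Consider a separation $(x,y|S)$ of $H$ with $|S|\le q$. If $x,y\in B$, its partial correlation under $\Gamma\oplus I$ equals $\rho_\Gamma(x,y|S\cap B)=0$. Otherwise it vanishes trivially. By (F2), $\Gamma\oplus I\in M(H)$. By (F1), its coefficients on edges directed from $V\setminus B$ into $B$ are zero. Hence $\Gamma\in M(H[B])$. ∎

Consequently, if $e$ is false in $H$, then $H$ joins at least $\kappa(F,e)$ pairs in $B$ that are non-adjacent in $F$. Taking $F=G[B]$ also shows that $\kappa(G[B],e)\le\kappa(G,e)$ whenever $a,b\in B$.

### 4.2 Product Bound

We next bound the probability of missing $k$ edges at once. Fix distinct edges $\{x_l,y_l\}$ of $H$ and conditioning sets $S_l$ of size at most $q$, for $l=1,\dots,k$. Let $\Phi$ map the parameters of these $k$ edges to the $k$ partial correlations $\rho_l=\rho(x_l,y_l|S_l)$, with the other parameters held fixed. Put $z_0=6\sqrt{q+2}+12\sqrt k$.

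**Lemma 3.** *Under any $K$-smooth law for $H$, for $n\ge q+2$, $L>0$ and $z\ge z_0$,*
$$\Pr\Big(|\det D\Phi|\ge L,\ \ z_0+\sqrt n\max_l|\widehat\rho_l|\le z\Big)\le\frac1L\Big(\frac{8kKz}{\sqrt n}\Big)^k.$$

**Proof.** Condition on the other parameters. We first count the preimages of a point under $\Phi$.

Since $\det(I-A)=1$, each minor of $T$ is, up to sign, a minor of $I-A$. It is thus affine in each entry of $A$. By the Cauchy–Binet formula, each minor of $\Sigma$ has degree at most two in each edge parameter.

Write $\rho_l=P_l/\sqrt{Q_l}$, where $P_l$ is a minor of $\Sigma$ and $Q_l>0$ is a product of two principal minors. Let $w\in\mathbb R^k$ have nonzero coordinates. A solution of $\Phi=w$ with $\det D\Phi\ne0$ is a nondegenerate common zero of the polynomials $P_l^2-w_l^2Q_l$. These have degree at most $4k$, so Bézout's theorem allows at most $(4k)^k$ such solutions. The area formula now gives, for measurable $g\ge0$,
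$$\mathbb E\big[g(\Phi)\,\mathbf 1\{|\det D\Phi|\ge L\}\big]\le\frac{(4kK)^k}{L}\int_{\mathbb R^k}g.\tag{4}$$

By (F3) and (2), each $\sqrt n\,|\widehat\rho_l-\rho_l|$ is stochastically dominated by $Y=6\sqrt{q+2}+6\sqrt{2\log2+2E}$, where $E$ is standard exponential. We have $\|Y\|_{L^k}\le z_0$. Apply this to the index with the largest $|\rho_l|$. Given the parameters, the event $z_0+\sqrt n\max_l|\widehat\rho_l|\le z$ then has probability at most $g(\Phi)$, where
$$g(w)=\Pr\big(\sqrt n\,\|w\|_\infty\le z-z_0+Y\big).$$
By Minkowski's inequality, $\int g=\mathbb E\big(2(z-z_0+Y)/\sqrt n\big)^k\le(2z/\sqrt n)^k$. Substitute this into (4). ∎

### 4.3 Checking the Jacobian

The determinant in Lemma 3 guards against a single coincidence that hides several edges. It depends on the unknown graph, but only through a bounded amount of information.

Write $T_y$ and $\Sigma_x$ for columns of $T$ and $\Sigma$. The derivative of $\Sigma$ with respect to an edge parameter is
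$$T_y\Sigma_x^\top+\Sigma_xT_y^\top\quad\text{for }x\to y,\qquad\qquad T_yT_x^\top+T_xT_y^\top\quad\text{for }x\leftrightarrow y.\tag{5}$$
Let $D$ be the district of $y$. Since $X=T\varepsilon$ and $\varepsilon_D$ is independent of the other errors, $T_{uy}$ is the coefficient of $\varepsilon_y$ in the regression of $X_u$ on $\varepsilon_D$. By (F1), $\varepsilon_D$ consists of the residuals of the members of $D$ on their parents.

Accordingly, a *frame* for $y$ is a set $D\ni y$ of size at most $h$, with a candidate parent set of size at most $d$ for each member. We require the implied arrows to be acyclic, which makes the residuals linearly independent. A frame defines a column $T_y$ for any positive definite matrix $\Gamma$, through the same regressions.

A *scenario* $\sigma$ consists of $k$ distinct pairs $\{x_l,y_l\}$. Each pair has a conditioning set $S_l$ of size at most $q$, an edge type, and a frame for each endpoint. Let $J_\sigma(\Gamma)$ be the $k\times k$ matrix whose $(l,l')$ entry is the derivative of $\rho(x_l,y_l|S_l)$ at $\Gamma$ in the direction (5) of pair $l'$. It depends only on $\Gamma_U$, for a set $U=U(\sigma)$ of at most
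$$s=k\big(q+2h(d+1)\big)$$
vertices. For the true edge types, districts and parent sets, $J_\sigma(\Sigma)=D\Phi$. We can therefore bound $|\det D\Phi|$ from below by checking all scenarios.

## 5 The Algorithm

### 5.1 Computation of the P-Values

Fix a radius $r\ge1$ and a target exponent $k\ge1$. Put
$$\delta=\frac{\sqrt s+\sqrt{2\log(2N^sn^k)}}{\sqrt n},\qquad v=4d^{r+h},\qquad C_0=(8kKv^{q+2})^k.$$
Call $(x,y|S)$ *significant* if $|\widehat\rho(x,y|S)|>6\delta$. Call $\Gamma_U$ *plausible* if (1) holds with $\Gamma_U$ in place of $\Sigma_U$. All conditioning sets below have size at most $q$.

**Algorithm 1** (the p-value $p_{r,k}$ of the statement $e$).

1. If $\delta\ge1/2$, return 1. Form a skeleton $\widehat G$ by joining $x$ and $y$ when $(x,y|S)$ is significant for all $S\subseteq V\setminus\{x,y\}$. If a degree exceeds $d$, return 1. Set $B=B_r(\widehat G)$ and $B^+=B_{r+h}(\widehat G)$.
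2. List the graphs $F\in\mathcal G$ on $B$ with $\kappa(F,e)\ge k$. Keep $F$ if $(x,y|S)$ is significant for all $x,y\in B$ and all $S\subseteq V\setminus\{x,y\}$ such that $S\cap B$ does not separate $x$ and $y$ in $F$.
3. For each non-adjacent pair of $F$, choose $S_{xy}\subseteq B^+$ to minimize $|\widehat\rho(x,y|S_{xy})|$. Set $Z_F=\lceil z_0+\sqrt n\max|\widehat\rho(x,y|S_{xy})|\rceil$, with an empty maximum equal to zero.
4. Consider all scenarios made of $k$ non-adjacent pairs of $F$ with their sets $S_{xy}$. Let $L_F$ be the largest of $1,\frac12,\dots,\frac1n$ that bounds $|\det J_\sigma(\Gamma)|$ from below for all these scenarios and all plausible $\Gamma_{U(\sigma)}$. Discard $F$ if there is none.
5. Return the minimum of 1 and the following values, over the remaining graphs $F$:
$$n^{-k}+\frac{2C_0Z_F^{k+2}}{L_F}\,n^{-k/2}.\tag{6}$$

Each check in step 4 is a first-order statement of bounded size over the reals. By the Tarski–Seidenberg theorem, it amounts to boundedly many polynomial inequalities in $\widehat\Sigma_{U(\sigma)}$ and the candidate bound. For fixed $d,h,r,k$, the algorithm thus uses a number of arithmetic operations polynomial in $N$ and $n$.

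Note that (6) is small when the *accepted* independences fit closely. The p-values of PC-p use only the strength of dependences.

### 5.2 Validity

Let $\mathcal E$ be the event that (1) holds for all $|U|\le s$, with the above $\delta$. If $\delta<1/2$, then (F3) gives $\Pr(\mathcal E^c)\le n^{-k}$ at every parameter value. On $\mathcal E$, (2) and (F2) show that $\widehat G$ is a subgraph of the true skeleton.

**Theorem 4.** *For all $N$ and $n$, $p_{r,k}$ is a valid p-value for $e$.*

**Proof.** Let the true graph be $H\in\mathcal G$, with $e$ false and a $K$-smooth law. We may assume $\delta<1/2$ and $n^{-k}<t<1$.

Define a *configuration* as $k$ distinct edges of $H$ within $B_{r+h}(H)$, each with a conditioning set of size at most $q$ inside that ball. Configurations do not depend on the parameters or the data, and there are at most $v^{(q+2)k}$ of them.

Suppose that $\mathcal E$ holds and that some $F$ makes (6) at most $t$. No separation of $H$ with $|S|\le q$ is significant, so step 2 ensures the hypothesis of Lemma 2. Hence $H$ joins at least $k$ pairs that are non-adjacent in $F$.

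Choose $k$ such pairs. With their sets $S_{xy}$, they form a configuration, because $B^+\subseteq B_{r+h}(H)$. With their true types and frames, they also form a scenario checked in step 4. Since $\Sigma$ is plausible, this configuration has $|\det D\Phi|\ge L_F$. Writing $z=Z_F$, we obtain
$$|\det D\Phi|\ge L(z):=\frac{2C_0z^{k+2}n^{-k/2}}{t-n^{-k}},\qquad z_0+\sqrt n\max_l|\widehat\rho_l|\le z.$$
Sum Lemma 3 over configurations and integers $z\ge z_0$:
$$\Pr(p_{r,k}\le t)\le n^{-k}+\sum_z\frac{C_0z^kn^{-k/2}}{L(z)}\le n^{-k}+(t-n^{-k})\sum_{z\ge1}\frac1{2z^2}\le t.\qquad∎$$

### 5.3 Power

**Theorem 5.** *Let $G\in\mathcal G$ have a $\Lambda$-regular law, and suppose that $\kappa(G[B_r(G)],e)\ge k$. For each $\eta>0$, there is a constant $C_\eta$ such that, whenever $n\ge C_\eta\log N$,*
$$\Pr\big(p_{r,k}\le C_\eta\,n^{-k/2}\big)\ge1-\eta.$$

**Proof.** Put $W=B_{r+h}(G)$. Lemma 8 in the Appendix gives $\lambda>0$, independent of $N$, such that the following hold with probability at least $1-\eta/3$:

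- $|\rho(x,y|S)|\ge\lambda$ whenever $x,y\in W$, $|S|\le q$, and $S\cap W$ does not separate $x$ and $y$ in $G[W]$.
- $|\det J_\sigma(\Sigma)|\ge\lambda$ for every scenario whose pairs lie in $W$.

For large $C_\eta$, the condition $n\ge C_\eta\log N$ makes $\delta$ as small as we wish and gives $\Pr(\mathcal E^c)\le\eta/3$. Work on both events, with $12\delta<\lambda$.

Every dependence in the first item is then significant. So $\widehat G$ contains every adjacency of $G[W]$, which gives $B=B_r(G)$ and $B^+=W$. A path that connects two vertices in $G[B]$ given $S\cap B$ also connects them in $G[W]$ given $S\cap W$. Hence step 2 keeps $F=G[B]$.

Every plausible $\Gamma_U$ is within $C\delta$ of $\Sigma_U$. The functions $\det J_\sigma$ are uniformly Lipschitz there, by property (a) in the Appendix. For large $C_\eta$, it follows that $L_F\ge\min(1,\lambda/4)$.

By (F2), each non-adjacent pair of $F$ has a fixed true separator in $W$. There are boundedly many pairs, and each corresponding $\sqrt n\,|\widehat\rho|$ is stochastically dominated by the variable $Y$ of Lemma 3. So $Z_F$ is bounded by a constant outside a further event of probability $\eta/3$. The claim follows from (6). ∎

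### 5.4 Conclusion

The user need not know $r$ or $k$. By Theorem 4 and the union bound,
$$p^*=\min\Big\{1,\ \min_{r,k\ge1}2^{r+k}p_{r,k}\Big\}$$
is valid. Restricting $(r,k)$ to any fixed range gives a polynomial-time version, with the same guarantees on that range.

Say that $e$ is *settled within distance $r$* in $G$ if two conditions hold. First, $\kappa(G[B_r(G)],e)=\kappa(G,e)<\infty$. Second, some I-map attaining $\kappa(G,e)$ differs from $G$ only within $B_r(G)$.

Every statement with finite $\kappa$ is settled within some distance. To see this, let $B_r(G)$ exhaust the components of $a$ and $b$. By Lemma 2, we may restrict an optimal I-map to this set and keep $G$ elsewhere. We can now state the main result.

**Theorem 6.** *Let $G\in\mathcal G$ have a $\Lambda$-regular law. Let $e$ be settled within distance $r\ge1$, put $\kappa=\kappa(G,e)$, and let $K\ge K_0$. For each $\eta>0$, there are constants $c,C$, depending only on $\eta,d,h,r,K,\Lambda$, with the following properties for all $n\ge C\log N$:*

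1. *The valid p-value $p^*$ is at most $Cn^{-\kappa/2}$ with probability at least $1-\eta$.*
2. *Every valid p-value is at least $cn^{-\kappa/2}$ with probability at least $1-\eta$.*

**Proof.** The number $\kappa$ is at most the number of pairs in $B_r(G)$, so it is bounded in terms of $d$ and $r$. The first claim is trivial for $\kappa=0$, and otherwise follows from Theorem 5 with $k=\kappa$. The second follows from Theorem 1. ∎

## 6 Examples

The reversal number has a closed form on polytrees.

**Proposition 7.** *Let $G$ be a DAG whose skeleton is a forest with degrees at most $d/2$, and let $e$ be an arrow $a\to b$ of $G$. Suppose that $a$ has $u$ parents and that $b$ has $w$ parents besides $a$. Put $\chi=1$ if $u\in\{1,2\}$ and no proper ancestor of $a$ has two or more parents, and $\chi=0$ otherwise. Then*
$$\kappa(G,e)=\begin{cases}u+w-\chi&\text{if }h=1,\\ u-\chi&\text{if }h\ge2.\end{cases}$$

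**Proof.** Let $H$ be an I-map in which $e$ is false. An unshielded triple of $G$ that remains unshielded in $H$ keeps its collider status. Indeed, a separator of its ends in $H$ also separates them in $G$, and in either graph it contains the middle vertex exactly when that vertex is a non-collider.

The edge between $a$ and $b$ in $H$ has an arrowhead at $a$. If $h=1$, it also has a tail at $b$. This forces $w$ extra edges, from $a$ to the other parents of $b$.

Suppose that $j$ of the parents $x$ of $a$ in $G$ satisfy $a\to x$ in $H$. Each of them must become adjacent to all the other parents of $a$. Each of the remaining $u-j$ parents must become adjacent to $b$. This requires
$$(u-j)+j(u-j)+\binom j2$$
extra edges. The count is at least $u$ unless $j=u\in\{1,2\}$, when it is $u-1$.

In that last case, suppose that a proper ancestor $y$ of $a$ has two parents. Follow the directed path from $y$ to $a$ backwards. If none of its triples becomes shielded, all of its edges are reversed in $H$. Unless another triple at $y$ becomes shielded, the edges from the two parents of $y$ are reversed too, and those parents must then be joined. In every case we find one more extra edge. This proves the lower bounds.

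For the upper bounds, first let $\chi=0$. Add $x\to b$ for each parent $x$ of $a$.

- If $h\ge2$, replace $a\to b$ by $a\leftrightarrow b$. Substituting the equation of $a$ into that of $b$ shows that the result is an I-map. It is ancestral, and it is maximal because it has only one bidirected edge.
- If $h=1$, also add $y\to a$ for each other parent $y$ of $b$ in $G$. The edge $a\to b$ is now covered and can be reversed. This is the arc reversal of Shachter (1986).

If $\chi=1$, the proper ancestors of $a$ form $u$ chains. Covered reversals along them make the parents of $a$ into sources. Join these parents if $u=2$, and reorder the resulting complete ancestral set so that $a$ comes first. This costs $u-1$ edges and leaves $a$ without parents. Now apply the previous construction. All degrees remain at most $d$. ∎

The parents of the cause thus give evidence in both settings, while the other parents of the effect count only in the absence of confounding. The proof also shows that $e$ is settled within distance one when $u=0$ or $u\ge3$, however large the polytree is.

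For instance, take $d\ge8$, and let $x_1,x_2,x_3$ be the parents of $c$, with $c\to a\to b$. Theorem 6 gives the following orders for the optimal p-values.

| Arrow | No latent confounders | Latent confounders allowed |
|---|---|---|
| $x_i\to c$ | $n^{-1}$ | $1$ |
| $c\to a$ | $n^{-3/2}$ | $n^{-3/2}$ |
| $a\to b$ | $n^{-1/2}$ | $n^{-1/2}$ |

The example shows two ways in which Type II errors change how evidence combines.

First, evidence from several v-structures multiplies here. An isolated v-structure gives $n^{-1/2}$, and the two v-structures supporting $x_1\to c$ give $n^{-1}$. PC-p adds their p-values.

Second, evidence can be lost along an orientation rule. For the first rule, PC-p would assign $\max\{p_{a-b},p_{c\to a}\}$ to $a\to b$. Theorem 5 supplies valid inputs that make this maximum of order at most $n^{-3/2}$. By Theorem 1, it is then not a valid p-value for large $n$. This does not contradict the theorems of Strobl et al. (2016), but it shows that their rule needs the zero Type II error assumption.

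## 7 Conclusion

We determined the order of the best causal p-value for each orientation in sparse linear Gaussian DAGs and ancestral graphs. Each edge that a rival explanation must hide contributes a factor $n^{-1/2}$, and no valid method can gain more. Our p-values attain this rate while allowing Type II errors, with a sample size logarithmic in the number of variables. They can be passed to any multiple testing procedure that tolerates dependence, such as that of Benjamini and Yekutieli (2001).

The result has several limits. Algorithm 1 needs the bounds $d$, $h$ and $K$. Its constants and the degree of its running time are too large for direct use, and the constants grow with the distance within which an orientation is settled. Sharp constants, faster algorithms and an extension to cyclic graphs remain open.

## Appendix A. A Margin That Does Not Depend on the Dimension

Algorithm 1 checks polynomially many quantities in $N$. We must show that none of them is accidentally close to zero, and a direct union bound is too weak for this.

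Fix $W\subseteq V$ with $|W|\le v$. Let $\mathcal F$ consist of the following functions of $\Sigma$:

- the partial correlations $\rho(x,y|S)$, where $x,y\in W$, $|S|\le q$, and $S\cap W$ does not separate $x$ and $y$ in $G[W]$;
- the determinants $\det J_\sigma$, where the pairs of $\sigma$ lie in $W$.

The conditioning sets and frames may lie anywhere in $V$.

**Lemma 8.** *For each $\eta>0$, there is a constant $\lambda>0$ such that, under any $\Lambda$-regular law for $G\in\mathcal G$,*
$$\Pr\Big(\min_{f\in\mathcal F}|f(\Sigma)|\ge\lambda\Big)\ge1-\eta.$$

**Proof.** Each $f\in\mathcal F$ involves a set $U$ of at most $s$ vertices. Up to relabeling, there are boundedly many such functions. Each has the form $P/\sqrt Q$, where $P$ and $Q$ are polynomials in $\Sigma_U$ and $Q>0$ on positive definite matrices. We establish four properties.

**(a) Continuity.** The functions are uniformly Lipschitz on the compact convex set of matrices with eigenvalues in $[1/(2\Lambda),2\Lambda]$.

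**(b) Deletion.** Let $W'\supseteq W$. Deleting the vertices outside $W'$ from all conditioning sets and frames of $f$ gives another function $f'\in\mathcal F$. If $\Gamma_U$ has no covariance between $U\cap W'$ and $U\setminus W'$, then every regression splits into two blocks. Hence $f(\Gamma)=f'(\Gamma)$.

**(c) Small values are unlikely.** We claim that $\Pr(|f(\Sigma)|\le t)\le Ct^c$ for each $f$.

Condition on all parameters except the variances in $U\cup W$ and the parameters of edges with an arrowhead in $U\cup W$. Then $P(\Sigma)$ is a polynomial of bounded degree in boundedly many variables. These variables lie in a bounded cube and have a bounded joint density.

Setting the free edge parameters not contained in $G[W]$ to zero cuts $U\cup W$ off from the parameters on which we conditioned. We can thus make $\Sigma_{U\cup W}=\Gamma\oplus I$ for any $\Gamma\in M(G[W])$.

- For a partial correlation, (F1) supplies a $\Gamma$ with $f\ne0$.
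- For a determinant, take $\Gamma=I$. Every frame then gives the coordinate vector $T_y=\mathbf e_y$, and both directions in (5) equal $\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top$. The pairs are distinct, so $J_\sigma=I$.

There are boundedly many cases. Hence $\sup|P|\ge c$ on a fixed cube containing the support, whatever the conditioned values are.

For a polynomial of degree at most $m$ on a cube in $\mathbb R^j$, the set where $|P|\le t\sup|P|$ has relative volume at most $4jt^{1/m}$ (Brudnyi and Ganzburg, 1973). Regularity gives $|f|\ge c|P|$, and the claim follows.

**(d) Decay.** Entries of $\Sigma^{-1}$ vanish between vertices at distance greater than $h+1$. As in Demko et al. (1984), polynomial approximation transfers this locality to $\Sigma$. Specifically, the series $\Sigma=\Lambda^{-1}\sum_{j\ge0}(I-\Sigma^{-1}/\Lambda)^j$ gives
$$|\Sigma_{xy}|\le\Lambda\,(1-\Lambda^{-2})^{\operatorname{dist}(x,y)/(h+1)}.$$

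We now choose radii $0=r_0<r_1<\dots<r_{s+1}$ and margins $\lambda_0,\dots,\lambda_s$ recursively. Let $W_j$ be the set of vertices within distance $r_j$ of $W$.

Given $r_j$, boundedly many functions in $\mathcal F$ involve only vertices of $W_j$. By (c), we can choose $\lambda_j>0$ so that all of them have absolute value at least $2\lambda_j$, except with probability $\eta/(s+1)$.

Next, by (a) and (d), choose $r_{j+1}$ so large that the following holds. Whenever $U$ avoids $W_{j+1}\setminus W_j$, erasing the covariances between $U\cap W_j$ and $U\setminus W_j$ changes $f$ by at most $\lambda_j$. Property (a) applies because the erasure keeps the eigenvalues in $[1/\Lambda,\Lambda]$. None of these choices depends on $N$.

Finally, take any $f\in\mathcal F$. Since $|U|\le s$, the set $U$ avoids one of the $s+1$ shells $W_{j+1}\setminus W_j$. By (b), $f(\Sigma)$ is within $\lambda_j$ of $f'(\Sigma)$, for some $f'\in\mathcal F$ involving only $W_j$. Outside an event of probability $\eta$, we conclude that $|f(\Sigma)|\ge\min_j\lambda_j$ for all $f$ simultaneously. ∎
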